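# Independent Thompson Samplers Can Fail to Learn in Scalar Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) with a fresh sample at every step has $\widetilde O(\sqrt T)$ regret in scalar linear quadratic (LQ) control (Abeille & Lazaric, 2018). We ask whether this survives when several such learners act on one scalar plant, each seeing only the state and its own input. It does not. If the game has a nondegenerate Nash equilibrium whose models are interior to the learners' admissible sets, then play converges with positive probability to a non-equilibrium, and the expected Nash regret is linear. This holds for any $N\ge2$ players and any posterior inflation of order $t^p\log^{p'}t$ with $0\le p<1/2$ and $p'\ge0$. For two players with at most polylogarithmic inflation, jointly stabilizing admissible gains and a unique equilibrium of this kind, we prove that for almost every plant the regret is almost surely not $O(T^{0.51})$. Finally, in weakly coupled games with suitable convex admissible sets, using the per-step randomization as an instrument restores $\widetilde O(\sqrt T)$ regret.

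## 1. Introduction

Thompson sampling controls an unknown system by drawing a plausible model and acting optimally for it. In scalar LQ control, Abeille & Lazaric (2017) proved a frequentist regret bound of order $T^{2/3}$. Abeille & Lazaric (2018) improved it to $\widetilde O(\sqrt T)$ by showing that the sampling distribution moves slowly enough for the model to be redrawn at every step. Kargin et al. (2022) obtained this rate in higher dimension, using an initial exploration phase and a fixed update period. The rate is optimal up to logarithms (Simchowitz & Foster, 2020).

These guarantees concern a single learner, but a plant is often shared by controllers that do not observe one another. Per-step resampling looks well suited to this situation. Each learner's experiments are independent of the others' actions, so they should reveal the effect of its own input. Each sampling distribution also changes slowly, so every learner should face a nearly stationary environment. One would therefore expect play to approach a Nash equilibrium, at least when best responses form a contraction.

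Learning in LQ games without awareness of the opponents is studied by Chu et al. (2026), and TS for stochastic games by Cohen et al. (2026). Mazumdar et al. (2020) show that policy gradient can avoid the equilibria of an LQ game. The closest phenomena come from economics. Least-squares sellers who ignore their competitors can converge to many different prices (Cooper et al., 2015), and correlated price experiments bias their estimates (Hansen et al., 2021). Wu & Zeevi (2026) analyze such sellers under additive dithering. Cho et al. (2002) describe self-reinforcing escapes from equilibrium when old data are discounted. We know of no earlier proof that independent Thompson samplers, which keep all their data and never stop experimenting, fail in LQ games.

In this paper we prove three results for scalar plants.

1. One learner can hold all the others below their best responses forever, provided the models that justify these gains are interior to the admissible sets. This happens with positive probability, even if the posterior is inflated by $t^p$ with $p<1/2$ (Thm. 1).
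2. Consider two learners with at most polylogarithmic inflation and jointly stabilizing gains. For almost every plant, they approach an interior equilibrium at the single-agent rate with probability zero (Thm. 2).
3. Under a contraction condition and regularity conditions on the admissible sets, a change of estimator removes both failures (Thm. 3).

The first two results have a common cause. The learners' experiments are independent, but the slow drifts of their mean gains are not, and least squares treats these drifts as experiments too.

## 2. Preliminaries

**Notation.** We write $\Delta Z_t=Z_{t+1}-Z_t$ and often drop the time index. The relation $f\lesssim g$ means $f\le C(\log t)^Cg$ for a constant $C$, and $\widetilde O(g)$ is a term whose absolute value is $\lesssim g$. Both $f\asymp g$ and $f=\Theta(g)$ mean that $f/g$ lies between two positive constants.

**The game.** There are $N\ge2$ players. The state starts at $x_0=0$ and follows
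$$x_{t+1}=ax_t+\sum_{i=1}^Nb_iu_{i,t}+\epsilon_{t+1},$$
with independent standard Gaussian noise. Player $i$ pays $q_ix_t^2+r_iu_{i,t}^2$, where $q_i,r_i>0$. We assume that $a$ and the $b_i$ are nonzero. After changes of sign, we may take them to be positive.

A *profile* $k\in\mathbb R^N$ prescribes $u_i=-k_ix$. Its closed loop and average costs are
$$\ell(k)=a-\sum_ib_ik_i,\qquad J_i(k)=\frac{q_i+r_ik_i^2}{1-\ell(k)^2},$$
with $J_i=\infty$ if $|\ell(k)|\ge1$. For a stabilizable pair $\theta=(a',b')$, let $K_i(\theta)$ be the optimal single-agent gain under player $i$'s cost. It is smooth in $\theta$. Against a profile $k$, player $i$ faces the model $\theta_i(k)=(a-\sum_{j\ne i}b_jk_j,\,b_i)$ and has best response $\mathrm{BR}_i(k)=K_i(\theta_i(k))$. Nash equilibria are the fixed points of $\mathrm{BR}$.

Data collected at a constant gain $k$ reveal only the closed loop $\ell$. Exactly one input coefficient makes that gain look optimal.

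**Proposition 1.** *For $k>0$ and $0<\ell<1$, let*
$$B_i(k,\ell)=\frac{r_ik(1-\ell^2)}{(q_i+r_ik^2)\ell}.$$
*There is a smooth positive function $\alpha_i$ such that, for every real $b$,*
$$K_i(\ell+bk,b)-k=\alpha_i(\ell,k,b)\,\big(b-B_i(k,\ell)\big).\tag{1}$$

*Proof.* Drop the index $i$. In this model a gain $\kappa$ has closed loop $L=\ell-b(\kappa-k)$. The derivative of its cost $J(\kappa)$ has the sign of
$$H=r\kappa(1-L^2)-(q+r\kappa^2)Lb.$$
If $H(\kappa_0)=0$ at a stabilizing gain, the strictly convex function $q+r\kappa^2-J(\kappa_0)(1-L^2)$ has a double zero at $\kappa_0$. Hence $\kappa_0$ is the optimal gain $K$, and $H$ has the sign of $\kappa-K$.

At $\kappa=k$ we have $H=(q+rk^2)\ell(B-b)$, so $K-k$ has the sign of $b-B$. The zero at $b=B$ is simple, because there $\partial_bH=-(q+rk^2)\ell<0$ and $\partial_\kappa H=r(1-\ell^2)+(q+rk^2)b^2>0$. ∎

In particular, $k_i<\mathrm{BR}_i(k)$ if and only if $B_i(k_i,\ell(k))<b_i$.

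**The learning problem.** Player $i$ knows $q_i,r_i$ and observes only the states and its own inputs. Let $k_t$ be the profile used at time $t$. The *Nash regret* is
$$R_T=\sum_{t<T}\mathrm{gap}(k_t),\qquad \mathrm{gap}(k)=\sum_i\big[J_i(k)-J_i(\mathrm{BR}_i(k),k_{-i})\big].$$
Completing the square gives $\mathrm{gap}(k)\asymp\|k-\mathrm{BR}(k)\|^2$ on compact sets of stabilizing profiles. We denote by $\mathcal F_t$ the history of all players up to the observation of $x_t$, and by $\mathbb E_t$ the corresponding conditional expectation.

Our almost sure martingale bounds use the following consequence of Thm. 1 of Abbasi-Yadkori et al. (2011).

**Proposition 2.** *Let $f_t$ be adapted, let $\xi_{t+1}$ be conditionally centred and $1$-sub-Gaussian, and put $F_t=1+\sum_{s<t}f_s^2$. Almost surely, $\big(\sum_{s<t}f_s\xi_{s+1}\big)^2=O(F_t\log 2F_t)$.*

## 3. Thompson Sampling for LQ Games

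Each player runs the algorithm of Abeille & Lazaric (2018) with its own independent randomness.

> **Input:** $\lambda>0$, admissible set $\mathcal S_i$, inflation $\beta_{i,t}$.
> **For** $t=0,1,\dots$
> 1. With $z_s=(x_s,u_{i,s})^{\mathsf T}$, compute $V_{i,t}=\lambda I+\sum_{s<t}z_sz_s^{\mathsf T}$ and $\hat\theta_{i,t}=V_{i,t}^{-1}\sum_{s<t}z_sx_{s+1}$.
> 2. Draw from $\mathcal N(\hat\theta_{i,t},\beta_{i,t}^2V_{i,t}^{-1})$ until a proposal $\tilde\theta_{i,t}$ lies in $\mathcal S_i$.
> 3. Set $k_{i,t}=K_i(\tilde\theta_{i,t})$ and apply $u_{i,t}=-k_{i,t}x_t$.

*Figure 1: TS as run by player $i$.*

**Assumption 1.** *Each $\mathcal S_i$ is a compact set of stabilizable pairs with nonempty interior.*

Let $X_t=\lambda+\sum_{s<t}x_s^2$ and $\bar\beta(z)=z^p(\log z)^{p'}$, where $0\le p<1/2$ and $p'\ge0$.

**Assumption 2.** *Each $\beta_{i,t}$ is a positive function of $t$ and player $i$'s data. For every $C_0$, we have $\beta_{i,t}\asymp\bar\beta(t)$ uniformly over $t\ge3$ and over histories with $t/C_0\le X_t\le C_0t$.*

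This covers exact posterior sampling and any constant inflation. With $p=0$ and $p'=1/2$, it covers the radius in Eq. 5 of Abeille & Lazaric (2018) at a fixed confidence level. We do not treat horizon-dependent tuning.

It is convenient to describe a model by its closed loop at the player's average past gain. Define
$$\bar k_{i,t}=\frac1{X_t}\sum_{s<t}k_{i,s}x_s^2,\qquad \hat\ell_t=\frac1{X_t}\sum_{s<t}x_sx_{s+1},$$
$$M_{i,t}=\lambda+\sum_{s<t}k_{i,s}^2x_s^2-X_t\bar k_{i,t}^2,\qquad G_{i,t}=-\sum_{s<t}(k_{i,s}-\bar k_{i,t})x_sx_{s+1}.$$
The quadratic form of $V_i$ is $X(a'-\bar k_ib')^2+M_ib'^2$. The normal equations give $\hat\theta_i=(\hat\ell+\hat b_i\bar k_i,\hat b_i)$ with $\hat b_i=G_i/M_i$. A proposal can therefore be generated as $(\tilde\ell+\tilde b\bar k_i,\tilde b)$, where
$$\tilde\ell=\hat\ell+\beta_i\eta_i'/\sqrt X,\qquad \tilde b=\hat b_i+\beta_i\eta_i/\sqrt{M_i},\tag{2}$$
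and $\eta_i,\eta_i'$ are independent standard Gaussians.

Put $v_i=k_i-\bar k_i$, $\omega_t=X_t/X_{t+1}$ and $w_t=\omega_tx_t^2$. Also let
$$\zeta_t=\hat\ell_t-\ell(\bar k_t)=\Big(\sum_{s<t}x_s\epsilon_{s+1}-\lambda a\Big)\Big/X_t.$$
The update formulas for weighted means and covariances give, with $\epsilon=\epsilon_{t+1}$,
$$\begin{aligned}
\Delta\bar k_i&=\frac{x^2v_i}{X_{t+1}},&\Delta\hat\ell&=\frac{x\epsilon-x^2(\sum_jb_jv_j+\zeta)}{X_{t+1}},\\
\Delta M_i&=wv_i^2,&\Delta G_i&=wv_i\Big(\sum_jb_jv_j+\zeta\Big)-\omega v_ix\epsilon .
\end{aligned}\tag{3}$$

**Centred TS.** We also consider a variant based on action centring (Greenewald et al., 2017; Krishnamurthy et al., 2018). The player draws two independent accepted samples from (2), with gains $k_i$ and $k_i^\flat$, and plays the first. It sets $d_i=(k_i-k_i^\flat)/2$ and replaces the updates of $M_i$ and $G_i$ by
$$\Delta M_i=d_i^2x_t^2,\qquad \Delta G_i=-d_ix_tx_{t+1}.$$
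Everything else is unchanged.

## 4. Theoretical analysis

**Definition 1.** A profile $k$ is *interior* if all $k_i>0$, $0<\ell(k)<1$, and for each $i$ the model $(\ell(k)+B_ik_i,B_i)$ lies in the interior of $\mathcal S_i$, where $B_i=B_i(k_i,\ell(k))$. A Nash equilibrium is *regular* if it is interior and the Jacobian of $k\mapsto k-\mathrm{BR}(k)$ is invertible there.

An equilibrium $k^*$ is interior exactly when each true model $\theta_i(k^*)$ is interior to $\mathcal S_i$.

**Theorem 1.** *Let $N\ge2$ players run TS under Asm. 1 and 2. Let $k^\circ$ be an interior profile with*
$$k_1^\circ=\mathrm{BR}_1(k^\circ),\qquad k_j^\circ<\mathrm{BR}_j(k^\circ)\quad\text{for all }j\ge2.$$
*For every neighbourhood of $k^\circ$, with positive probability $k_t$ converges to a point $k^\infty$ of that neighbourhood and $\lambda_{\min}(V_{i,t})\to\infty$ for all $i$. On this event the realized average costs converge to $J_i(k^\infty)$. Moreover,*
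$$\liminf_{T\to\infty}\mathbb E[R_T]/T>0.$$
*Such profiles $k^\circ$ exist arbitrarily close to every regular Nash equilibrium.*

The profile $k^\circ$ need not be close to an equilibrium. Every player's posterior concentrates, yet $N-1$ of them play a suboptimal gain forever.

Thm. 1 does not quantify the probability of failure. The next result holds with probability one. Let $\mathcal K$ be the convex hull of $\prod_iK_i(\mathcal S_i)$.

**Assumption 3.** *$|\ell(k)|<1$ for all $k\in\mathcal K$.*

**Theorem 2.** *Let $N=2$. Fix the costs and two TS algorithms satisfying Asm. 1 and 2 with $p=0$. For Lebesgue-almost every $(a,b_1,b_2)$ satisfying Asm. 3, and every interior Nash equilibrium $k^*$,*
$$\mathbb P\Big(\sum_{t<T}\|k_t-k^*\|^2=O(T^{0.51})\Big)=0.$$
*If $k^*$ is also regular and is the only equilibrium in $\mathcal K$, then $\limsup_TR_T/T^{0.51}=\infty$ almost surely.*

Neither failure is forced by what the players observe.

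**Theorem 3.** *Suppose that Asm. 1–3 hold with $p=0$ and that each $\mathcal S_i$ is convex. Suppose also that, for $k$ in a neighbourhood of $\mathcal K$,*

- *$\theta_i(k)$ is interior to $\mathcal S_i$ and $(k_i\partial_{a'}+\partial_{b'})K_i>0$ on $\mathcal S_i$, for every $i$;*
- *$\mathrm{BR}$ is $3/4$-Lipschitz in some norm.*

*If all players run centred TS, then almost surely $\|k_t-k^*\|=\widetilde O(t^{-1/4})$ and $R_T=\widetilde O(\sqrt T)$, where $k^*$ is the unique equilibrium in $\mathcal K$.*

The three sets of hypotheses hold together on an open set of plants. Take $0<a<1$, $q_i=1$ and $r_i=r$. Let $\mathcal S_i\subset(0,1)\times(0,\infty)$ be a compact rectangle with $(a,b_i)$ in its interior. As $r\to\infty$, the function $rK_i(a',b')$ converges in $C^1$ to $a'b'/(1-a'^2)$, so all the conditions hold for large $r$. Thus TS fails even when best responses depend arbitrarily weakly on the other players.

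### 4.1. Challenges and Main Tools

For the proofs of Thm. 1 and 2 we choose units in which $b_i=1$. That is, we replace $(k_i,M_i,G_i,r_i)$ by $(b_ik_i,b_i^2M_i,b_iG_i,r_i/b_i^2)$ and rescale $\mathcal S_i$. This preserves (1)–(3) and changes only the initial value of $M_i$. Set
$$g_i=B_i(\bar k_i,\hat\ell)-1,\qquad s_i=G_i-(1+g_i)M_i.$$
The quantity $g_i$ is the estimation bias that would justify the player's average past gain. The quantity $s_i/M_i$ is the excess of the actual bias over $g_i$. By (1), it determines in which direction the average gain moves.

Let $\mathbb P^\circ$ be $\mathbb P$ conditioned on the event that, for all $t\ge t_0$, the noise $\epsilon_{t+1}$ and the variables $\eta_{i,t},\eta'_{i,t}$ of the first proposals are bounded by $\log t$ in absolute value. This event is independent of $\mathcal F_{t_0}$, and its probability tends to one as $t_0\to\infty$. Under $\mathbb P^\circ$ these variables remain independent and symmetric, with variance close to one.

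**Lemma 1.** *Every interior profile has a neighbourhood $\mathcal U$ with the following property. Fix $c>0$ and let $t\ge t_0$ be large. Suppose that $\bar k\in\mathcal U$, $X\asymp t$, $|x|\lesssim1$, and*
$$|\zeta|+\max_i\Big(\frac{|s_i|}{M_i}+\frac{\bar\beta(t)}{\sqrt{M_i}}\Big)\lesssim\mu\le t^{-c}.$$
*Under $\mathbb P^\circ$ the $v_i$ are conditionally independent. Their means $y_i$ and variances $\nu_i^2$ satisfy*
$$y_i=\alpha_is_i/M_i+O(\nu_i^2),\quad \alpha_i\asymp1,\quad \nu_i^2\asymp\bar\beta(t)^2/M_i,\quad |v_i-y_i|\lesssim\nu_i.$$
*The constants in $\asymp$ do not depend on those in $\lesssim$. Furthermore,*
$$\Delta s_i=wv_i\sum_{j\ne i}v_j-wg_iv_i^2-\omega v_ix\epsilon+e_i,\tag{4}$$
*where $|e_i|\lesssim|x|(\mu|\zeta|+M_i/t)$, and*
$$\mathbb E_t\Delta s_i=w\Big[y_i\sum_{j\ne i}y_j-g_i(y_i^2+\nu_i^2)\Big]+\widetilde O\big(x^2\mu(|\zeta|+M_i/t)\big).\tag{5}$$

The term $-g_i\nu_i^2$ in (5) is the correction supplied by experiments. The product term is absent for a single learner, and it causes both failures.

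- If player 1 is slowly lowering its gain, so that $y_1<0$, the term $y_jy_1$ pulls $s_j$ towards zero. It can cancel the correction indefinitely. In turn, the held players bias player 1 just enough to keep its drift going.
- If $y_1$ and $y_2$ are both positive, the product pushes both further up. Two learners near equilibrium must avoid this runaway. We show that they can do so only if one of them stays frozen.

To control the noise we use an exponential drift bound in the style of Hajek (1982). Fix $c>0$. Call step $t$ *restoring* for an adapted process $Z$ if, given $\mathcal F_t$,
$$|\Delta Z_t|\le t^{-c}\ \text{ almost surely},\qquad \mathbb E_t\Delta Z_t\le-t^c\,\mathbb E_t(\Delta Z_t)^2.$$

**Lemma 2.** *The probability that $Z$ rises by at least $\delta$ over some run of consecutive restoring steps starting at or after $t_0$ is at most $\sum_{t\ge t_0}e^{-\delta t^c}$. In particular, almost surely no such run starts at a sufficiently large time.*

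## 5. Proof

### 5.1. The two lemmas

*Proof of Lem. 1.* Choose $\mathcal U$ with compact closure consisting of interior profiles. For large $t$ the first proposal is accepted. Let $F(\ell,k,b)$ denote either side of (1), so that $v_i=F(\tilde\ell,\bar k_i,\tilde b)$. Since the gains are bounded, $M_i=O(X)$. Taylor expansion at $(\hat\ell,\bar k_i,\hat b_i)$ gives
$$v_i=\frac{\alpha_is_i}{M_i}+F_b\frac{\beta_i\eta_i}{\sqrt{M_i}}+F_\ell\frac{\beta_i\eta_i'}{\sqrt X}+O\Big(\frac{\beta_i^2(\eta_i^2+\eta_i'^2)}{M_i}\Big).$$
Here $\alpha_i$ and $F_b$ are $\asymp1$, because $\hat b_i-B_i=s_i/M_i$ is small. This proves the claims about $v_i$.

Eq. 4 follows from (3) with $e_i=wv_i\zeta-M_{i,t+1}\Delta g_i$. By (3) and the smoothness of $B_i$, the increment $\Delta g_i$ is a bounded $\mathcal F_t$-measurable multiple of $x\epsilon/X_{t+1}$, plus $\widetilde O(x^2\mu/t)$. The variable $M_{i,t+1}$ is at most $2M_{i,t}$ and is conditionally independent of $\epsilon$. This gives the bound on $e_i$ and (5). ∎

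*Proof of Lem. 2.* We have $e^z\le1+z+z^2$ for $|z|\le1$. For fixed $t$, the process $\exp(t^c(Z_{t'}-Z_t))$, $t'\ge t$, stopped at the first non-restoring step, is therefore a supermartingale. Apply the maximal inequality and sum over $t$. ∎

### 5.2. Constructing the trap (Thm. 1)

Lower $k_1^\circ$ slightly to obtain an interior profile $k'$. Write $\ell'=\ell(k')$ and $B_i'=B_i(k_i',\ell')$. By Prop. 1, $B_1'=1-A^{-2}$, where $A$ can be made arbitrarily large. For $j\ge2$, the numbers $B_j'-1$ stay negative and bounded away from zero. Below, $j$ and $l$ range over $2,\dots,N$.

Put $m=\bar\beta(X)\sqrt X$ and $\sigma=\sqrt{m/X}$. Then $\bar\beta(X)^2/m=\sigma^2$. When $X\asymp t$,
$$t^{-1/4}\lesssim\sigma\lesssim t^{-(1-2p)/4},\qquad m\sigma\gtrsim t^{1/4}.$$
Define
$$U=\frac{\sum_js_j-s_1}{AM_1\sigma},\qquad S_j=\frac{As_j}{M_j\sigma}.$$
The *trap* is the region
$$\frac1{C_1}<\frac{M_j}m<C_1,\qquad\frac1{C_2}<U<C_2,\qquad|S_j|<C_3,\qquad1<\frac{M_1}m<A^3.\tag{6}$$
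We choose $C_1,C_2,C_3>2$, then $A$, then $t_0$, in this order.

**Step 1: the trap can be entered.** Fix $\delta>0$ such that $k_i'$ and $k_i'+\delta$ are gains of models interior to $\mathcal S_i$. In this step, evaluate $m$ and $\sigma$ at $X=t_0$. Consider the state sequence
$$0,\ z_1,z_1',0,\ \dots,\ z_N,z_N',0,\ \Xi,\ \ell'\Xi,\ \ell'^2\Xi,\ \dots$$
up to time $t_0$, where
$$\Xi^2=(1-\ell'^2)t_0,\qquad \delta^2z_1^2=4m,\qquad \delta^2z_j^2=m,\qquad z_i'=O(\sqrt m).$$
Let the profile be $k'$ throughout, except that player $i$ uses $k_i'+\delta$ at the state $z_i$.

At time $t_0$ we then have $|x|<1$ and $X=t_0+O(m)$. The differences $\bar k-k'$ and $\hat\ell-\ell'$ are $O(\sigma^2)$, and so is $\zeta$. Also,
$$M_i=\delta^2z_i^2+O(m\sigma^2),\qquad s_i=-\delta z_i(z_i'-\ell'z_i)-B_i'\delta^2z_i^2+O(m\sigma^2).$$
Choose $z_i'$ so that the explicit part of $s_i$ equals $-4Am\sigma$ for $i=1$ and zero otherwise. As $t_0\to\infty$,
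$$M_j/m\to1,\qquad U\to1,\qquad S_j\to0,\qquad M_1/m\to4.$$
These statistics are continuous in the data. The noise has full support, and the prescribed gains are always in the support of the sampling rule. Hence, with positive probability, the statistics at time $t_0$ are arbitrarily close to those of this sequence. We condition on such a history and work under $\mathbb P^\circ$.

**Step 2: the averages barely move.** Let $\tau$ be the first time $t\ge t_0$ at which (6) fails, or one of the bounds $X\asymp t$ and $|\zeta|\lesssim\sigma^2$ fails. Before $\tau$, induction shows that Lem. 1 applies with $\mu=\sigma$. Indeed, $|v_i|\lesssim\sigma$ and (3) give
$$\sum_{t_0\le t<\tau}\|\Delta\bar k_t\|=\widetilde O\big(t_0^{-(1-2p)/4}\big).\tag{7}$$
So the profiles remain close to $k'$, the closed loop is a uniform contraction, and $|x_t|\lesssim1$. Moreover, $g_i$ is uniformly close to $B_i'-1$ when $t_0$ is large.

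Contraction and the inequality $\epsilon_{t+1}^2\le2x_{t+1}^2+2x_t^2$ bound $X_t$ above and below in terms of $t_0+\sum_{t_0<s<t}\epsilon_s^2$. By the law of large numbers and Azuma's inequality for $\sum x_s\epsilon_{s+1}$, the bounds on $X$ and $\zeta$ cause the stop with probability tending to zero as $t_0\to\infty$. The constants in $X\asymp t$ can be chosen independently of $A$ and the $C_i$.

**Step 3: every face of the trap repels.** In this step the constants in $\Theta$ and $O$ do not depend on $A$ or the $C_i$. The symbol $o(1)$ denotes a term that can be made arbitrarily small by choosing $A$ and then $t_0$. In the trap, Lem. 1 gives
$$y_1=-\Theta(AU\sigma),\qquad y_j=(\alpha_jS_j+o(1))\,\sigma/A,\qquad \nu_i^2=\Theta(\sigma^2m/M_i).$$

First, (3) gives
$$\mathbb E_t\Delta\log\frac{M_i}m=\frac{x^2}X\Big[\frac{y_i^2+\nu_i^2}{\sigma^2}\,\frac m{M_i}-p-\frac12+o(1)\Big].$$
For $i=j$, the first term in the bracket is $\Theta((m/M_j)^2)+o(1)$. Choose $C_1$ so that the drift points inward whenever $M_j/m$ is within a factor two of one of its bounds.

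Second, the products $y_1y_j$ cancel in the numerator of $U$:
$$\begin{aligned}\mathbb E_t\Delta\Big(\sum_js_j-s_1\Big)&=w\Big[\sum_{j\ne l}y_jy_l+\sum_j|g_j|(y_j^2+\nu_j^2)-|g_1|(y_1^2+\nu_1^2)+o(\sigma^2)\Big]\\&=w\sigma^2\Big[\Theta\Big(\sum_j\frac m{M_j}\Big)-\Theta(U^2)+o(1)\Big].\end{aligned}$$
Choose $C_2$ so that the last bracket is positive for $U\le2/C_2$ and negative for $U\ge C_2/2$, in both cases bounded away from zero.

Third,
$$\mathbb E_t\Delta s_j=w\sigma^2\big[-\Theta(U)S_j+O(C_1)\big].$$
Choose $C_3$ so that the first term dominates when $|S_j|\ge C_3/2$.

Finally, in the formula for $\log(M_1/m)$, the first term in the bracket is $\Theta(A^2U^2m/M_1)$. For large $A$, the drift therefore points inward when $M_1/m\le2$ or $M_1/m\ge A^3/2$.

It remains to compare these drifts with the noise. For $\log(M_i/m)$, the increments are $\widetilde O(x^2/t)$ and the inward drift is $\gtrsim x^2/t$. For $U$ and $S_j$, the increments are $\widetilde O(|x|/m)$, and the numerators contribute an inward drift $\gtrsim x^2\sigma/m\asymp x^2/(t\sigma)$. Their denominators contribute only $\widetilde O(x^2/t)$.

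Thus, within a factor two of any bound in (6), every step is restoring for the corresponding outward coordinate, with $c=1/5$. The process starts outside these layers and takes small steps. To leave (6), it must cross a layer by restoring steps. By Lem. 2, $\mathbb P^\circ(\tau=\infty\mid\mathcal F_{t_0})\ge1/2$ for large $t_0$.

**Step 4: conclusion.** On $\{\tau=\infty\}$, Eq. 7 and $v_i\to0$ show that $k_t$ converges to a point $k^\infty$ as close to $k^\circ$ as we wish. Also $\lambda_{\min}(V_i)\asymp M_i\to\infty$. Squaring the state equation and summing gives $X_t/t\to1/(1-\ell(k^\infty)^2)$, which identifies the average costs.

For $k^\infty$ close to $k^\circ$ we have $\mathrm{gap}(k^\infty)>0$, so Fatou's lemma gives the regret bound. Near a regular equilibrium, the inverse function theorem solves $k-\mathrm{BR}(k)=(0,-\delta,\dots,-\delta)$ for all small $\delta>0$. This proves the last claim. ∎

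### 5.3. Ruling out the single-agent rate (Thm. 2)

Let $\mathcal E$ be the event in the theorem. Steps 1–4 show that on $\mathcal E$ one player's average gain converges unusually fast. Step 5 shows that this speed is statistically impossible for almost every plant.

**Step 1: a priori bounds.** We claim that, almost surely on $\mathcal E$ and for all large $t$,
$$\begin{gathered}X\asymp t,\qquad|x|\lesssim1,\qquad|\zeta|\lesssim t^{-1/2},\qquad\|\bar k-k^*\|+|g_i|\lesssim t^{-0.245},\\ t^{1/2}\lesssim M_i\lesssim t^{0.51},\qquad|s_i|\lesssim t^{0.266}.\end{gathered}\tag{8}$$
The first line follows from Asm. 3, Prop. 2 and the Cauchy–Schwarz inequality. The upper bound on $M_i$ follows from $M_i\le O(1)+\sum x^2(k_i-k_i^*)^2$.

Let $\Gamma_t=\sum_{s<t}w_sv_{1,s}v_{2,s}$, so that $|\Gamma|\le\sqrt{M_1M_2}$. Summing (3) gives
$$G_i-M_i-\Gamma=-M_{i,0}+\sum wv_i\zeta-\sum\omega v_ix\epsilon=\widetilde O(\sqrt{M_i}),$$
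where we used $\sum w\zeta^2\lesssim1$ and Prop. 2. Therefore
$$|G_i|\lesssim t^{0.51},\qquad s_i=\Gamma+\widetilde O(t^{0.265}).\tag{9}$$

We do not yet know that $\hat\theta_i$ is admissible, so we must account for rejection. In the coordinates $(\tilde\ell,\tilde b)$, the admissible set is bounded. For large $t$ it contains a fixed square of half-width $\delta$ around $(\ell(k^*),1)$. On this set the sample has density proportional to
$$\exp\Big(-\frac{X(\tilde\ell-\hat\ell)^2+M_i(\tilde b-\hat b_i)^2}{2\beta_i^2}\Big).$$
The oscillation of $M_i(\tilde b-\hat b_i)^2$ over the set is $O(M_i+|G_i|)\lesssim t^{0.51}$. Comparing with the strip $|\tilde\ell-\hat\ell|\le1/X$ shows that, for each fixed $\delta'>0$,
$$\mathbb P(|\tilde\ell-\hat\ell|>\delta'\mid\mathcal F_t)\le t^{-2}.\tag{10}$$
Choose $\delta'$ so small that, outside this event, $\tilde B=B_i(\bar k_i,\tilde\ell)$ is within $\delta/8$ of $1$. Then (1) gives $v_i=\Theta(1)(\tilde b-\tilde B)$.

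Fix such an $\tilde\ell$, and let $\delta_1=c_1/\sqrt{M_i}$ with $c_1$ a small constant. Shift the interval $[\tilde B-\delta_1,\tilde B+\delta_1]$ by $2\delta_1$ towards $\hat b_i$. It stays admissible, and its probability decreases by at most a factor $e^4$. Hence $M_iv_i^2$ exceeds a positive constant with conditional probability bounded below. Since $\Delta(M_i^2)\ge2wM_iv_i^2$, Prop. 2 gives $M_i\gtrsim\sqrt t$.

Now suppose $|\Gamma|\ge X^{0.266}$. By (9), both $s_i$ have the sign of $\Gamma$, and $|s_i|/M_i\gtrsim t^{-0.244}$. Except at finitely many times, both $v_i$ then have that sign too, and $|v_i|\gtrsim t^{-0.244}$:

- If $|\hat b_i-1|\le\delta/2$, the first proposal is accepted and $\tilde b-\tilde B=s_i/M_i+\widetilde O(t^{-1/4})$.
- If $\hat b_i>1+\delta/2$, comparison with the interval $[1+\delta/3,1+\delta/2]$ shows that $\tilde b\ge1+\delta/4$, except with probability $O(t^{-2})$. The case $\hat b_i<1-\delta/2$ is symmetric.

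The condition $|\Gamma|\ge X^{0.266}$ cannot hold for all large $t$, since that would give $M_i\gtrsim t^{0.512}$. Whenever it holds, $\Delta\Gamma\gtrsim x^2t^{-0.488}$, which is at least $\Delta(X^{0.266})$. If $\Gamma\ge X^{0.266}$ at one large time, the inequality would therefore persist forever, which we have just excluded. Below $-X^{0.266}$, the process $\Gamma$ does not decrease, and its steps are always $\widetilde O(1)$. So eventually $|\Gamma|\le2X^{0.266}$, and (8) follows.

Let $\tau$ be the first time $t\ge t_0$ at which (8) fails. Since $t_0$ is arbitrary, it suffices in Steps 2–4 to work under $\mathbb P^\circ$ on $\{\tau=\infty\}$. Before $\tau$, Lem. 1 applies with $\mu=t^{-0.234}$ and gives
$$\begin{gathered}\Delta s_i=w\kappa s_1s_2+\xi_i,\qquad\kappa=\frac{\alpha_1\alpha_2}{M_1M_2},\\ |\mathbb E_t\xi_i|\le x^2t^{-0.71},\qquad\xi_i=-\omega v_ix\epsilon+\widetilde O(|x|t^{-0.468}).\end{gathered}\tag{11}$$

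**Step 2: the two scores cannot both be large with the same sign.** Put $h=X^{0.185}$. When $|s_1s_2|\ge h^2/4$, we have $\kappa|s_1s_2|\gtrsim t^{-0.65}$. Each $s_i/h$ then has a drift with the sign of $s_1s_2$, of size $\gtrsim x^2t^{-0.65}/h$. Its increments are $\widetilde O(|x|t^{-0.234}/h)$. The ratio of drift to second moment is thus $\gtrsim t^{0.003}$, and Lem. 2 applies with $c=0.002$.

Neither $s_1s_2\ge h^2/4$ nor $s_1s_2\le-h^2/4$ can hold for all large $t$. Otherwise the drift in (11) would sum to $\gtrsim t^{0.35}$ in absolute value, while $s_i$ and the martingale part are $\widetilde O(t^{0.266})$.

If both $s_i\ge h$ at a large time, Lem. 2 keeps both above $h/2$ forever, which is impossible. Similarly, $\max_is_i$ exceeds $-h/2$ infinitely often, and Lem. 2 applied to $-\max_is_i/h$ prevents it from returning to $-h$. Hence eventually
$$\min(s_1,s_2)<h,\qquad\max(s_1,s_2)>-h.\tag{12}$$
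Increasing $t_0$, we add (12) to the conditions that define $\tau$. It implies $|s_i|\le h+|s_1-s_2|$.

**Step 3: the two scores cannot come close to each other.** We prove that, uniformly over histories with $n<\tau$ and $|s_{1,n}-s_{2,n}|\le4h_n$,
$$\mathbb P^\circ(\tau=\infty\mid\mathcal F_n)\to0\qquad(n\to\infty).\tag{13}$$

*Rescaling.* Label the players so that $m_1:=M_{1,n}\le m_2:=M_{2,n}$. Put
$$s_c=(\bar\beta(n)^2m_2)^{1/3},\qquad\vartheta=\sqrt{m_1/m_2},\qquad D=\frac{s_1-s_2}{s_c},\qquad S=\frac{s_2}{s_c}.$$
Define a clock $\rho$ and a process $Y$, both started at zero, by
$$\Delta\rho=\frac{ws_c}{m_1m_2},\qquad\Delta Y=\frac{\xi_2}{\vartheta s_c}.$$
We have $n^{1/6}\lesssim s_c\lesssim n^{0.17}$ and $\Delta\rho\lesssim n^{-5/6}$.

Consider times before $\tau$ at which $\rho\le n^{0.06}$ and $|D|\le2n^{0.025}$. By then $X$ has increased by $\widetilde O(n^{0.91})$, and each $M_i$ by $\widetilde O(n^{0.442})$. So $t\asymp n$ and $M_i\asymp m_i$. Also $|s_i|\lesssim n^{0.195}$, so $y_i=o(\nu_i)$.

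By (11), the variables $\xi_1/s_c$ and $\xi_2/(\vartheta s_c)$ have conditional variances $\asymp\Delta\rho$ and correlation $o(1)$. Their conditional means are at most
$$O\big(n^{-0.71}m_1^{1/2}m_2^{5/6}\big)\Delta\rho\lesssim n^{-0.03}\Delta\rho$$
in absolute value. Consequently, the increments of $(D,Y)$ have mean $\widetilde O(n^{-0.03}\Delta\rho)$, covariance $\asymp\Delta\rho\,I$ and size $\widetilde O(\sqrt{\Delta\rho})$. Moreover,
$$\Delta S=\hat\kappa\,S(S+D)\,\Delta\rho+\vartheta\,\Delta Y,\qquad\hat\kappa\asymp1.\tag{14}$$

*One attempt.* An attempt starts when $|D|\le1/2$. During it, measure $\rho$ and $Y$ from its start. Let $L=(\log n)^{2/3}$, let $\Lambda$ be a large constant, and put
$$Z=(D,Y)-\big(|\rho-L|-L,\ \Lambda\rho\big).$$
The attempt ends when $\|Z\|\ge1$, when $\rho\ge3L$, or at $\tau$. It *fails* if $\|Z\|\ge1$ at its end.

We bound the probability of not failing with a standard barrier function. Let $\psi(z)=(1-\|z\|^2)_+$ and $\varphi=\psi^4$. For $\Sigma\asymp I$ and a bounded vector $\mathbf b$,
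$$\tfrac12\mathrm{Tr}(\Sigma\nabla^2\varphi)+\mathbf b^{\mathsf T}\nabla\varphi\ \ge\ \psi^2(c\|z\|^2-C'\psi)\ \ge\ -C\varphi.$$
The last inequality holds because the middle expression is nonnegative when $\psi$ is small. Taylor expansion gives
$$\mathbb E_t\varphi(Z_{t+1})\ge(1-C\Delta\rho)\varphi(Z_t)-n^{-0.4}\Delta\rho.$$
By optional stopping, the expectation of $e^{2C\rho}\varphi(Z)$ at the end of the attempt is at least $(3/4)^4-o(1)$. Since $\varphi$ vanishes on failure, the attempt avoids failure with probability at least $e^{-O(L)}=n^{-o(1)}$.

*An attempt that does not fail ends at $\tau$.* Suppose instead that it reaches $\rho\ge3L$ before $\tau$. Put $Q=S/\vartheta-(Y-\Lambda\rho)$. Then $S/\vartheta=Q+\chi$ with $|\chi|<1$, and $|Q|\le n$ by (8). Dropping the nonnegative term $\hat\kappa S^2$ in (14),
$$\Delta Q\ge\big[\hat\kappa D(Q+\chi)+\Lambda\big]\Delta\rho.$$
For $\rho\ge L$ we have $|D-(\rho-2L)|<1$. Also, in any one step $Q$ decreases by at most $o(1)(|Q|+1)$. We follow $Q$ through three intervals.

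- On $[L,2L-1]$, whenever $Q\le-2$ we have $\Delta Q\ge c(2L-1-\rho)|Q|\Delta\rho$. Since $e^{cL^2}$ exceeds every power of $n$, this interval ends with $Q\ge-3$.
- On $[2L-1,2L+1]$ we have $|D|<2$. Choose $\Lambda$ so that $\Delta Q\ge4\Delta\rho$ whenever $|Q|\le4$. This interval then ends with $Q\ge3$.
- On $[2L+1,3L]$ we have $\Delta Q\ge c(\rho-2L-1)Q\Delta\rho$. It ends with $Q\ge e^{c'L^2}>n$, a contradiction.

*Many attempts.* At time $n$, and after each failure before $\tau$, we have $|D|\lesssim n^{0.02}$. From there, wait until one of the following occurs: $|D|\le1/2$; $|D|\ge n^{0.025}$; the clock advances by $n^{0.05}$; or $\tau$ is reached.

During this wait $D$ keeps its sign, so optional stopping gives $\mathbb E|D_{\rm end}|\lesssim n^{0.02}$. The second outcome thus has probability $\widetilde O(n^{-0.005})$. The drift of $D^2$ is at least $c\Delta\rho$, so the expected clock advance is $O(\mathbb ED_{\rm end}^2)\lesssim n^{0.045}$. The third outcome therefore also has probability $\widetilde O(n^{-0.005})$.

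Perform $\lceil n^{0.002}\rceil$ rounds of waiting and attempting. Together they use less than $n^{0.06}$ units of clock. The probability that $\tau$ does not occur is at most
$$(1-n^{-o(1)})^{n^{0.002}}+\widetilde O(n^{-0.003}),$$
which proves (13).

**Step 4: one player freezes.** By (13) and Lévy's zero-one law, on $\{\tau=\infty\}$ we have $|s_1-s_2|>4h$ for all large $t$. The steps are small, so the sign is eventually constant. Say $s_1>s_2+4h$.

If eventually $s_2\ge-h$, then $|s_2|\le h$ by (12). Otherwise $s_2<-h$ infinitely often. On the layer $s_2\in[-h,-h/2]$ we have $s_1s_2\le-h^2$, so Lem. 2 eventually keeps $s_2\le-h/2$ forever. From then on, $s_1\ge h/2$ implies $s_1s_2\le-h^2/4$. By Step 2, $s_1<h/2$ infinitely often, and by Lem. 2 eventually $s_1\le h$.

In both cases one fixed player $i$ has $|s_i|\le h$ for all large $t$. Hence $|y_i|\lesssim t^{-0.315}$. The martingale part of $\Delta\bar k_i$ is $\widetilde O(1/t)$, so its tail sum is almost surely $o(t^{-0.4})$. Summing (3) from $t$ to infinity gives, for all large $t$,
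$$|\bar k_{i,t}-k_i^*|=O(t^{-0.31}).\tag{15}$$

**Step 5: freezing is too accurate.** We return to the original units and suppose $i=1$; the other case is symmetric. The argument combines the Bayesian embedding of least squares (see Kumar, 1990) with Le Cam's observation that superefficiency is confined to null sets.

Let $L_2(a',b')=a'-b'K_2(a',b')$. The equilibrium conditions are
$$b_1=B_1(k_1^*,\ell(k^*)),\qquad\ell(k^*)=L_2(a-b_1k_1^*,b_2).$$
By (8) and (15), $a-b_1k_1^*=\hat\ell_t+b_2\bar k_{2,t}+O(t^{-0.31})$. Define
$$\Phi_t=B_1\big(\bar k_{1,t},\,L_2(\hat\ell_t+b_2\bar k_{2,t},\,b_2)\big),$$
setting it to zero when undefined. Then the event
$$\mathcal A_t=\{|b_1-\Phi_t|\le t^{-0.3},\ M_{1,t}\le t^{0.52}\}$$
occurs for all large $t$.

Now draw $(a,b_1,b_2)$ from $\mathcal N(0,I/\lambda)$ and run the same algorithms. Their sampling rules depend on the plant only through the history. Given $b_2$ and the history, $(a,b_1)$ is therefore Gaussian with precision $V_{1,t}$. In particular, $b_1$ has conditional variance $1/M_{1,t}$, while $\Phi_t$ is known. Under this mixture,
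$$\mathbb P(\mathcal A_t)\le t^{-0.3}\,t^{0.26}\to0.$$
By Fatou's lemma and Fubini's theorem, $\liminf_t\mathcal A_t$ has probability zero for almost every plant. Thus $\mathbb P(\mathcal E)=0$.

Finally, if $k^*$ is regular and unique in $\mathcal K$, compactness gives $\mathrm{gap}(k)\ge c\|k-k^*\|^2$ on $\mathcal K$. This proves the regret statement. ∎

### 5.4. Bounding the regret of centred TS (Thm. 3)

As before, almost surely $X\asymp t$, $|x|\lesssim1$ and $|\zeta|\lesssim t^{-1/2}$ for large $t$. Also, $\bar k_t$ is within $O(1/t)$ of $\mathcal K$.

Let $\ell^{\rm mid}$ be the closed loop obtained by replacing $k_i$ with $(k_i+k_i^\flat)/2$. Then
$$\Delta(G_i-b_iM_i)=-d_ix\,(\ell^{\rm mid}x+\epsilon).$$
Given the past, the unordered pair $\{k_i,k_i^\flat\}$, the other players' gains and $\epsilon$, the sign of $d_i$ is a fair coin. Applying Prop. 2 with this sign revealed last gives
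$$|\hat b_i-b_i|\lesssim M_i^{-1/2}.\tag{16}$$

Suppose $M_i\le t^{0.6}$. The comparison that proved (10) applies around the interior model $\theta_i(\bar k)$, so $\tilde\ell$ is close to $\hat\ell$ with probability $1-o(1)$. Given such an $\tilde\ell$, the variable $\tilde b$ is Gaussian, truncated to an interval that contains a fixed neighbourhood of $b_i$.

By (16), its log-density varies by $O(1)$ on an interval of length $\gtrsim M_i^{-1/2}$ next to its mode. Its density is therefore $\lesssim\sqrt{M_i}$. By hypothesis, the gain increases in $\tilde b$ with slope bounded below. So $M_id_i^2\gtrsim1$ with conditional probability at least $1/2$.

If $M_{i,t}\le\sqrt t$, this argument applies throughout $[t/2,t]$. Summing $\Delta(M_i^2)\ge2M_id_i^2x^2$ over that interval and using Prop. 2 yields $M_i\gtrsim\sqrt t$. Consequently the first proposals are eventually accepted, and by (2) and (16),
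$$k_t=\mathrm{BR}(\bar k_t)+\widetilde O(t^{-1/4}).$$

The map $\mathrm{BR}$ sends $\mathcal K$ to itself and has a unique fixed point $k^*$. Let $E_t=\|\bar k_t-k^*\|$ in the contraction norm, and let $\gamma_t=x_t^2/X_{t+1}$. Then
$$E_{t+1}\le(1-\gamma_t/4)E_t+\gamma_t\,\widetilde O(t^{-1/4}).$$
Since $\prod_{s\le j<t}(1-\gamma_j/4)=O((X_s/X_t)^{1/4})$, we get $E_t\lesssim t^{-1/4}$. Hence $\|k_t-k^*\|\lesssim t^{-1/4}$ and $\mathrm{gap}(k_t)\lesssim t^{-1/2}$. ∎

## 6. Discussion

**Slow change is not enough.** For a single learner, the slow movement of the sampling distribution makes frequent updates affordable. With several learners, the relevant comparison is between an opponent's drift and the size of one's own experiments. In the trap, both are of order $\sigma_t$. The drift accumulates only to $\sum_t\sigma_t/t<\infty$, so it can continue forever while play converges. Inflating the posterior enlarges both quantities together, which is why no exponent $p<1/2$ helps. Centred TS avoids the problem by estimating the input coefficient from the fresh randomization alone.

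**What remains open.** We have not shown that the regret of TS is linear almost surely. Thm. 1 gives linear regret with an unquantified positive probability, and its proof enters the trap through an atypical initial history. Thm. 2 holds with probability one, but only for two players and almost every plant, and its exponent $0.51$ is not optimized. We conjecture that the regret is almost surely linear in the setting of Thm. 2. All our results are for scalar states and inputs. In higher dimension a single drift constrains only some directions of another player's gain, and we do not know which outcomes can be sustained.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

Abeille, M. and Lazaric, A. Thompson sampling for linear-quadratic control problems. In *AISTATS*, 2017.

Abeille, M. and Lazaric, A. Improved regret bounds for Thompson sampling in linear quadratic control problems. In *ICML*, 2018.

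Cho, I.-K., Williams, N., and Sargent, T. J. Escaping Nash inflation. *Review of Economic Studies*, 2002.

Chu, D., Gao, X., and Zhang, Y. Learning under opponent unawareness in linear-quadratic stochastic games. arXiv:2608.08268, 2026.

Cohen, A., He, R., and Wang, Y. Thompson sampling algorithm for stochastic games. arXiv:2601.20973, 2026.

Cooper, W. L., Homem-de-Mello, T., and Kleywegt, A. J. Learning and pricing with models that do not explicitly incorporate competition. *Operations Research*, 2015.

Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. Action centered contextual bandits. In *NIPS*, 2017.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

Hansen, K. T., Misra, K., and Pai, M. M. Algorithmic collusion: Supra-competitive prices via independent algorithms. *Marketing Science*, 2021.

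Kargin, T., Lale, S., Azizzadenesheli, K., Anandkumar, A., and Hassibi, B. Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control. In *COLT*, 2022.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. Semiparametric contextual bandits. In *ICML*, 2018.

Kumar, P. R. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Transactions on Automatic Control*, 1990.

Mazumdar, E., Ratliff, L. J., Jordan, M. I., and Sastry, S. S. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. In *AAMAS*, 2020.

Simchowitz, M. and Foster, D. J. Naive exploration is optimal for online LQR. In *ICML*, 2020.

Wu, Y. and Zeevi, A. Oblivious learning and collusive pricing. arXiv:2606.05363, 2026.
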